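\documentclass[12pt]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Convex Least Squares and R-Estimation\\ with Right-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares, Huber's estimator and the R-estimators all minimize a convex measure of the dispersion of the residuals. We prove that every such dispersion has exactly one continuous extension to right-censored residuals that is Fisher consistent under arbitrary covariate-dependent censoring and that, as usual, counts the largest residual as a failure. This extension is always convex. It is obtained by applying the original dispersion to an imputed sample that preserves the total time on test between failures. In particular, there is an explicit convex residual sum of squares for censored data. Its minimizer is the ordinary least squares estimator when nothing is censored, and is consistent and asymptotically normal with no censoring model, pilot estimator or bandwidth. The classification also yields, for a scalar covariate, the sharp efficiency bound for smooth convex criteria.
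\end{abstract}

\section{Introduction}

Most methods for fitting a linear model choose the slope that makes the residuals least dispersed. Least squares measures dispersion by the variance, and R-estimation measures it by a weighted sum of the ordered residuals (Jaeckel, 1972). These criteria are convex, so there is no doubt about which solution is the estimator, and constraints or penalties are easily added.

Much of this is lost when the outcome is right-censored, as in the accelerated failure time (AFT) model. Miller (1976) minimized the variance of the Kaplan--Meier estimate of the residual distribution, which is inconsistent for general censoring patterns. Buckley and James (1979) gave up the objective function and modified the normal equations. Their equations are not monotone, and the algorithm of Jin, Lin and Ying (2006) starts from a separate consistent estimator. Other versions of least squares are convex, but restrict the dependence of censoring on the covariates (Koul, Susarla and Van Ryzin, 1981; Stute, 1993) or require the censoring point of every subject to be known (Honor\'e and Powell, 1994).

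Rank methods have had a similar history. The weighted logrank equations of Tsiatis (1990), and the equivalent equations of Ritov (1990), are generally not monotone. Fygenson and Ritov (1994) showed that the Gehan equation is monotone, and characterized the monotone equations within a rank-based class. The Gehan estimator has since been the usual starting point for other estimators (Jin, Lin, Wei and Ying, 2003). Recently, Satten, Li, Zhao and Strawderman (2026) sought the censored-data estimator closest to the classical R-estimator. They impute the unobserved ranks in a way that preserves the rank sum, and arrive at members of the Ritov and Tsiatis classes. As they point out, the convexity of Jaeckel's dispersion does not survive.

In this paper we extend the dispersion itself. We show that there is one way to impute the residuals under which every convex dispersion stays convex and Fisher consistent. We also show that there is no other continuous, Fisher consistent extension, convex or not. For Jaeckel's dispersions, the gradient of the extension is a monotone rank statistic of the kind studied by Fygenson and Ritov (1994), and we claim no priority for that case. To our knowledge, the extension of least squares and of general dispersions, the uniqueness theorem, and the efficiency bound that follows from it are new.

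Section \ref{sec:not} sets out notation. Section \ref{sec:main} constructs the extension and states its convexity, consistency and uniqueness. Section \ref{sec:asy} gives the limiting distribution and the efficiency bound, which Section \ref{sec:ex} evaluates for Weibull failure times. Section \ref{sec:disc} is a discussion. Proofs are in the Appendix.

\section{Notation}
\label{sec:not}

Let $\log T^*=X^T\beta_0+\epsilon$, where $X\in\mathbb{R}^p$ and $\epsilon$ has an unknown CDF $F=1-S$ that absorbs the intercept. Let $C^*\in(0,\infty]$ be a censoring time. We assume that $\epsilon$ is independent of $(X,C^*)$; the dependence of $C^*$ on $X$ is unrestricted. The data are $n$ independent copies of $(Y,\Delta,X)$, where $Y=\log(T^*\wedge C^*)$ and $\Delta=\one\{T^*\le C^*\}$. Throughout, $\E Y^2+\E\|X\|^2<\infty$.

Write $e(\beta)=Y-X^T\beta$ and $c=\log C^*-X^T\beta_0$, so that $e(\beta_0)=\epsilon\wedge c$. Let $P_\beta$ be the law of $(e(\beta),\Delta)$, and let $\widehat P_\beta$ be its empirical version.

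Let $\mathcal P$ be the set of all laws of a pair $(e,\Delta)\in\mathbb{R}\times\{0,1\}$ with $\E e^2<\infty$. Convergence in $\mathcal P$ means weak convergence together with convergence of $\E e^2$. For $P\in\mathcal P$, put
\[
R(u)=P(e>u),\qquad N(u)=P(e\le u,\ \Delta=1),\qquad d=P(\Delta=1).
\]

A \emph{criterion} is a continuous function $L:\mathcal P\to\mathbb{R}$ that is unchanged when censored mass at the upper endpoint of the support of $e$ is relabeled as uncensored. This is Efron's (1967) convention, also adopted by Satten et al.\ (2026). The associated estimator $\widehat\beta$ minimizes $L(\widehat P_\beta)$.

We call $L$ \emph{convex} if, for every $n$ and every $\Delta_1,\dots,\Delta_n$, its value at the empirical law of the pairs $(e_i,\Delta_i)$ is convex in $(e_1,\dots,e_n)$. We call $L$ \emph{Fisher consistent} if, in every model of the above form,
\begin{equation}
\label{eq:FC}
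L(P_{\beta_0})\le L(P_\beta)\quad\text{for all }\beta .
\end{equation}
This property is necessary for consistency of $\widehat\beta$, as is seen by passing to the limit in $L(\widehat P_{\widehat\beta})\le L(\widehat P_\beta)$.

\section{Convex Estimation}
\label{sec:main}

\subsection{Background: complete data}

A \emph{dispersion} is a continuous convex function $D:L^2(0,1)\to\mathbb{R}$ that depends only on the distribution of its argument and is unchanged by adding constants. It is determined by its values on the set $\mathcal Q$ of nondecreasing functions in $L^2(0,1)$ with mean zero, that is, on centered quantile functions. The main examples are
\begin{equation}
\label{eq:examples}
\int_0^1Q^2\,dt,\qquad \int_0^1 aQ\,dt,\qquad \min_\alpha\int_0^1\rho(Q-\alpha)\,dt .
\end{equation}
The first gives least squares. The second is Jaeckel's dispersion for a nondecreasing score $a\in L^2$ with mean zero. The third gives M-estimation for a convex $\rho$ that tends to infinity in both directions and grows at most quadratically.

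For $Q,Q'\in\mathcal Q$, write $Q\prec Q'$ if $\int_t^1Q\le\int_t^1Q'$ for all $t$. This is the convex order: it holds if and only if $\int\psi(Q)\le\int\psi(Q')$ for every convex $\psi$ (Marshall, Olkin and Arnold, 2011). Every dispersion is nondecreasing in this order; see the Appendix. We call $D$ \emph{strict} if $Q\prec Q'$ and $Q\ne Q'$ imply $D(Q)<D(Q')$. The variance is strict, and so is Jaeckel's dispersion when $a$ is strictly increasing.

\subsection{Extending a dispersion to right-censored data}

\subsubsection{Imputed residuals and the case of least squares}

Think of the residuals as failure times in a life test. Suppose that censored subjects are never withdrawn, but stay on test until the end. The fraction on test at time $u$ then rises from $R(u)$ to $1-N(u)$. To compensate, slow the clock to
\[
\tau(u)=\int_0^u\frac{R(s)}{1-N(s)}\,ds,\qquad 0/0=0 .
\]
The total time on test between any two failures (Epstein and Sobel, 1953; Barlow et al., 1972) is then the same as before. Define the \emph{imputed residual} by
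\begin{equation}
\label{eq:impute}
e^\circ=\begin{cases}\tau(e)-\mu,&\Delta=1,\\ \tau(\infty)-\mu,&\Delta=0,\end{cases}
\end{equation}
where $\mu$ makes the mean zero. This variable is square integrable, since $|\tau(u)|\le|u|$ and $\tau(\infty)<\infty$ whenever $d<1$. Let $Q_P\in\mathcal Q$ be its quantile function, and let $P^\circ$ be the law of $(e^\circ,\Delta)$. Our extension of $D$ is
\[
D^\circ(P)=D(Q_P).
\]

For a sample, let $e_{[1]}\le\dots\le e_{[m]}$ be the uncensored residuals. Put
\[
T_k=\sum_{j=1}^n\,(e_j-e_{[k]})_+\quad(k\le m),\qquad T_k=0\quad(k>m),
\]
where the sum includes the censored subjects. The $k$th spacing of the imputed sample is $(T_k-T_{k+1})/(n-k)$. For example, the residuals $0,1^+,2,4$, with $+$ marking censoring, become $0,\frac83,\frac53,\frac83$ before centering. When $D$ is the variance, $nD^\circ(\widehat P_\beta)$ equals
\begin{equation}
\label{eq:RSS}
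\mathrm{RSS}(\beta)=\sum_{k=1}^{m\wedge(n-1)}
\frac{\Bigl[\sum_{j=1}^n\{e_j(\beta)-e_{[k]}(\beta)\}_+\Bigr]^2}{(n-k)(n-k+1)} .
\end{equation}
This can be evaluated with one sort. With no censoring it is exactly $\sum_i\{e_i(\beta)-\bar e(\beta)\}^2$.

\subsubsection{Convexity and consistency}

The individual terms of \eqref{eq:RSS} are not convex in $\beta$. Their sum is, and the same holds for every dispersion.

\begin{thm}
\label{thm:convex}
For every dispersion $D$, the function $D^\circ$ is a convex criterion that agrees with $D$ on uncensored laws. For the variance, it is given by \eqref{eq:RSS}.
\end{thm}

Under censoring, the imputed residuals do not estimate the errors, and their law is not $F$. What matters is that an error in the regression function can only spread them out.

\begin{thm}
\label{thm:FC}
Let $F$ be arbitrary, and let $Z$ be square integrable with $(Z,c)$ independent of $\epsilon$. Let $Q_0$ and $Q_Z$ be the imputed quantile functions of $(\epsilon\wedge c,\Delta)$ and $(\epsilon\wedge c+Z,\Delta)$.
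\begin{enumerate}
\item[(a)] $Q_0\prec Q_Z$. Hence $D^\circ$ is Fisher consistent for every dispersion $D$.
\item[(b)] If $d>0$ and $\mathrm{Var}(Z\mid\Delta=1)>0$, then $Q_0\neq Q_Z$.
\item[(c)] Suppose that $D$ is strict, $d>0$ and $\mathrm{Var}(X\mid\Delta=1)$ is nonsingular. Then, almost surely, $D^\circ(\widehat P_\beta)$ has a minimizer over $\mathbb{R}^p$ for all large $n$, and every sequence of minimizers converges to $\beta_0$.
\end{enumerate}
\end{thm}

Thus the minimizer of \eqref{eq:RSS} is strongly consistent under second moments and a full-rank condition. No smoothness of $F$ is needed, and follow-up need not cover the support of $F$. Parts (a) and (b) also apply to nonlinear regression, with $Z$ the difference between the true regression function and a candidate.

\subsubsection{Uniqueness}

One might expect many other imputations to work equally well. The next result shows that \eqref{eq:impute} is forced. It assumes neither convexity nor differentiability.

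\begin{thm}
\label{thm:unique}
Let $L:\mathcal P\to\mathbb{R}$ be continuous. Suppose that \eqref{eq:FC} holds in every model with a single binary covariate, a bounded error density and finitely many censoring times. Then
\[
L(P)=L(P^\circ)\quad\text{for every }P\in\mathcal P .
\]
\end{thm}

All the censored mass of $P^\circ$ lies at its upper endpoint. A Fisher consistent criterion therefore takes the same value at $P$ as at the uncensored law with quantile function $Q_P$. It is also shift invariant, because shifting $P$ does not change $P^\circ$. If it is convex, its restriction to uncensored laws is convex on step functions with equal cells, and hence on $L^2(0,1)$; that restriction is then a dispersion. Combining these observations with Theorems \ref{thm:convex} and \ref{thm:FC} gives our main conclusion.

\begin{cor}
\label{cor:main}
For every dispersion $D$, there is exactly one Fisher consistent criterion that agrees with $D$ on uncensored data, namely $D^\circ$. The map $D\mapsto D^\circ$ is a bijection from the dispersions onto the convex Fisher consistent criteria. In particular, \eqref{eq:RSS} is the only Fisher consistent criterion that extends the residual sum of squares.
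\end{cor}

\begin{remark}
Theorem \ref{thm:unique} does not use Efron's convention. Without that convention, a continuous Fisher consistent function still depends on $P$ only through $Q_P$ and the failure fraction $d$, and $d$ does not vary with $\beta$.
\end{remark}

\section{Asymptotics and Efficiency}
\label{sec:asy}

\subsection{Connection with the Tsiatis class}

From here on, $N$, $d$ and $Q_0$ refer to $P_{\beta_0}$. We impose the following conditions for some $r>2$.
\begin{itemize}
\item[(C1)] $X$ is bounded, $\E|Y|^r<\infty$, $d>0$, and $\mathrm{Var}(X\mid\Delta=1)$ is nonsingular.
\item[(C2)] $F$ has an absolutely continuous density $f$ with $\int (f')^2/f<\infty$.
\item[(C3)] For each $Q\in\mathcal Q$ there is a nondecreasing $a_Q\in L^2$ such that $D(Q')\ge D(Q)+\int a_Q(Q'-Q)$ for all $Q'\in\mathcal Q$. The norm $\|a_Q\|_r$ is bounded on $L^r$-bounded sets, and $a_Q\to a_{Q_0}$ in measure as $Q\to Q_0$ in $L^2$.
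\end{itemize}
Condition (C3) is what we mean by a \emph{smooth} dispersion. It holds for the examples in \eqref{eq:examples} with $a_Q=2Q$, $a_Q=a$ and $a_Q=\rho'(Q-\alpha_Q)$, provided that $a\in L^r$ and $\rho$ is differentiable. Here $\alpha_Q$ is any minimizing $\alpha$. Least absolute deviations is covered as Jaeckel's dispersion with $a(t)=\mathrm{sign}(t-\frac12)$. No smoothness is required of the censoring distribution.

Let $\lambda=f/S$, $\Lambda=-\log S$ and $w_0=\lambda'/\lambda$. Define
\[
\Theta_j(u)=\E\bigl[X^{\otimes j}\one\{e(\beta_0)\ge u\}\bigr],\qquad
\bar x=\Theta_1/\Theta_0,\qquad \mathcal H=\Theta_2/\Theta_0-\bar x^{\otimes2},
\]
and let $M_i(u)=\Delta_i\one\{e_i(\beta_0)\le u\}-\Lambda\{u\wedge e_i(\beta_0)\}$. With $a=a_{Q_0}$, put
\begin{equation}
\label{eq:weight}
b(q)=\int_{(q,1)}(1-t)\,da(t),\qquad
w(u)=\frac{\Theta_0(u)\,b\{N(u)\}}{\{1-N(u)\}^2},
\end{equation}
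and set
\[
\Sigma=\int w^2\,\mathcal H\,dN,\qquad \Xi=\int w\,w_0\,\mathcal H\,dN .
\]

\begin{thm}
\label{thm:normal}
Assume (C1)--(C3). The matrix $\Xi$ is nonnegative definite. It is positive definite if $a$ is strictly increasing on $(0,d)$, which is always so for least squares. Whenever $\Xi$ is positive definite, any minimizer $\widehat\beta$ of $D^\circ(\widehat P_\beta)$ satisfies
\[
\sqrt n(\widehat\beta-\beta_0)=-\Xi^{-1}\frac1{\sqrt n}\sum_{i=1}^n\int w\,(X_i-\bar x)\,dM_i+o_P(1).
\]
Its limiting distribution is normal with mean zero and covariance $\Xi^{-1}\Sigma\,\Xi^{-1}$.
\end{thm}

The estimator is thus asymptotically equivalent to a weighted logrank estimator with weight $w$. Table \ref{tab:w} gives some examples.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Complete-data method & Limiting weight, up to a constant\\
\midrule
Least squares & $\Theta_0(u)\,\E\{e(\beta_0)-u\}_+/\{1-N(u)\}^2$\\
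Least absolute deviations & $\Theta_0(u)\,\one\{N(u)<\frac12\}/\{1-N(u)\}^2$\\
Wilcoxon scores & $\Theta_0(u)$ \ (the Gehan weight)\\
Extreme value scores & $\Theta_0(u)/\{1-N(u)\}$\\
\bottomrule
\end{tabular}
\caption{Weights \eqref{eq:weight} for four convex extensions.}
\label{tab:w}
\end{table}

\subsection{The cost of convexity}

Let $p=1$. The semiparametric information for $\beta_0$ is $\mathcal I=\int w_0^2\mathcal H\,dN$ (Ritov and Wellner, 1988). Define
\[
b_0=\frac{(1-N)^2\,w_0}{\Theta_0},\qquad d\nu=\frac{\Theta_0^2\,\mathcal H}{(1-N)^4}\,dN,
\]
so that $\mathcal I=\|b_0\|_\nu^2$. Let $\Pi$ be the projection in $L^2(\nu)$ onto the closed convex cone of nonnegative nonincreasing functions. For complete data, Feng, Kao, Xu and Samworth (2024) use a projection of this kind to find the best convex M-estimator. Corollary \ref{cor:main} lets us treat all smooth convex criteria for censored data.

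\begin{thm}
\label{thm:bound}
Assume (C1) and (C2), and let $p=1$. Consider all convex Fisher consistent criteria whose dispersion satisfies (C3) and has $\Xi>0$.
\begin{enumerate}
\item[(a)] The infimum of their asymptotic variances is $1/\|\Pi b_0\|_\nu^2$. It equals $1/\mathcal I$ if and only if $b_0$ agrees $\nu$-almost everywhere with a nonnegative nonincreasing function.
\item[(b)] Suppose that $F$ is normal, logistic or extreme minimum value, that $c$ is finite with a continuous distribution, and that $\mathcal H>0$ wherever $\Theta_0>0$. Then the infimum is strictly greater than $1/\mathcal I$.
\end{enumerate}
\end{thm}

\begin{remark}
The Wilcoxon estimator of Satten et al.\ (2026) has limiting weight proportional to $S$, which is efficient for logistic errors. In the setting of part (b), no smooth convex criterion can match its asymptotic variance. The same applies to the Buckley--James weight with normal errors.
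\end{remark}

\section{An Example with Weibull Failure Times}
\label{sec:ex}

Take $\lambda(u)=\exp(u)$, so that $w_0=1$, and write $x=\Lambda(u)$. Let $c$ be independent of a bounded, nonconstant scalar $X$, with $\Pr(c\ge u)=\exp(-x)/(1+\theta x)$ for some $\theta\ge0$. Then $\mathcal H$ is constant, $\Theta_0=\exp(-2x)/(1+\theta x)$, $dN=\Theta_0\,dx$ and $d\le\frac12$. Since $\Theta_0\le1-N$,
\[
\frac{\partial}{\partial x}\log b_0=-\frac{2\Theta_0}{1-N}+2+\frac{\theta}{1+\theta x}\ge0 .
\]
The projection of a positive nondecreasing function is constant. By Table \ref{tab:w}, the extension of least absolute deviations therefore attains the bound of Theorem \ref{thm:bound}.

The efficiency of a weight $w$ is $(\int w\,dN)^2/(d\int w^2dN)$. When $\theta=0$, half of the observations are censored, and $1-N=(1+\Theta_0)/2$. The Gehan estimator then has efficiency $3/4$, while the best convex criterion has efficiency
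\[
\frac{\{\int_0^1s(1+s)^{-2}ds\}^2}{\int_0^1s^2(1+s)^{-4}ds}=24\,(\log2-\tfrac12)^2\approx0.895 .
\]
As $\theta\to\infty$, we have $d\sim\theta^{-1}\log\theta$, $\int\Theta_0\,dN\sim1/\theta$ and $\int\Theta_0^2\,dN\sim1/(2\theta)$. The best convex efficiency is then asymptotic to $2/\log\theta$. Convex criteria can thus improve appreciably on the Gehan estimator, but the cost of convexity is unbounded under heavy censoring.

\section{Discussion}
\label{sec:disc}

Convex estimation with right-censored residuals is in one-to-one correspondence with convex estimation for complete data. A single imputation carries least squares, M-estimation and R-estimation over to the AFT model. Because the criteria are convex in the residual vector, they remain convex under basis expansions, convex constraints and convex penalties.

The imputed ranks of Satten et al.\ (2026) and the imputed residuals \eqref{eq:impute} preserve different properties of the classical R-estimator. The former preserve efficiency when the score matches the error density. The latter preserve the convex objective function and global consistency. Theorem \ref{thm:bound} shows that in standard models one must choose. When efficiency is the priority, a convex estimator can still be used as the starting value for an efficient equation.

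Our classification concerns continuous functions of the law of the residuals and censoring indicators. It does not cover objectives that use a pilot estimator, a shrinking bandwidth (Zeng and Lin, 2007), or the covariates other than through the residuals. The imputed sample should not be used to estimate the intercept or $F$. We have not studied finite-sample performance by simulation.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). \emph{Statistical Inference under Order Restrictions}. Wiley.

Buckley, J. and James, I. (1979). Linear regression with censored data. \emph{Biometrika} 66, 429--436.

Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp.} 4, 831--853.

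Epstein, B. and Sobel, M. (1953). Life testing. \emph{J. Amer. Statist. Assoc.} 48, 486--502.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. \emph{Ann. Statist.} 22, 732--746.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Honor\'e, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics} 64, 241--278.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1449--1458.

Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. \emph{Biometrika} 90, 341--353.

Jin, Z., Lin, D. Y. and Ying, Z. (2006). On least-squares regression with censored data. \emph{Biometrika} 93, 147--161.

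Jure\v{c}kov\'a, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. \emph{Ann. Math. Statist.} 40, 1889--1900.

Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. \emph{Ann. Statist.} 9, 1276--1288.

Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 235--257. Springer.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.

Miller, R. G. (1976). Least squares regression with censored data. \emph{Biometrika} 63, 449--464.

Ritov, Y. (1990). Estimation in a linear regression model with censored data. \emph{Ann. Statist.} 18, 303--328.

Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. \emph{Contemp. Math.} 80, 191--219.

Satten, G. A., Li, M., Zhao, N. and Strawderman, R. L. (2026). R-estimation with right-censored data. arXiv:2601.06685.

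Stute, W. (1993). Consistent estimation under random censorship when covariables are present. \emph{J. Multivariate Anal.} 45, 89--103.

Tsiatis, A. A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.

Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Ann. Statist.} 18, 354--372.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zeng, D. and Lin, D. Y. (2007). Efficient estimation for the accelerated failure time model. \emph{J. Amer. Statist. Assoc.} 102, 1387--1396.

\endgroup

\appendix
\section{Appendix}

We first record two facts about complete data. By Hoeffding's covariance formula, for $Q\in\mathcal Q$ and nondecreasing $a\in L^2$,
\begin{equation}
\label{eq:parts}
\int_0^1aQ\,dt=\int_{(0,1)}\Bigl(\int_t^1Q\Bigr)\,da(t).
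\end{equation}
This proves strictness for strictly increasing scores. Taking $a=Q$ shows that $Q\prec Q'$ implies $\|Q'\|_2^2-\|Q\|_2^2\ge\|Q'-Q\|_2^2$, so the variance is strict.

Next, $Q\prec Q'$ implies $D(Q)\le D(Q')$ for every dispersion. To see this, average $Q$ and $Q'$ over $n$ equal cells. The first vector of averages is majorized by the second, so it is a convex combination of permutations of the second (Marshall et al., 2011, Ch.~2). Apply the convexity and symmetry of $D$, and let $n\to\infty$.

For $P\in\mathcal P$ and $0<t<1$, define
\[
K_P(t)=\int_t^1Q_P,\qquad
\phi_t(q)=(1-t)\frac{q\wedge t}{1-(q\wedge t)},\qquad
T_P(q)=\int R(u)\one\{N(u)\ge q\}\,du .
\]
Thus $T_P(q)=\E\{e-N^{-1}(q)\}_+$ for $0<q<d$, and $T_P(q)=0$ for $q>d$.

\begin{lem}
\label{lem:K}
For every $P\in\mathcal P$,
\begin{equation}
\label{eq:K}
K_P(t)=\int R(u)\,\phi_t\{N(u)\}\,du=(1-t)\int_0^t\frac{T_P(q)}{(1-q)^2}\,dq .
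\end{equation}
Moreover, for two independent draws from $P$, the Gehan criterion satisfies
\begin{equation}
\label{eq:G}
G(P):=\E\,\Delta_1(e_2-e_1)_+=2\int_0^1K_P(t)\,dt .
\end{equation}
\end{lem}

\noindent{\sc Proof:}
Let $H^\circ$ be the CDF of $e^\circ+\mu$. Hoeffding's formula gives
\[
K_P(t)=\int(H^\circ\wedge t-tH^\circ)\,dx=\int(1-H^\circ)\,\phi_t(H^\circ)\,dx .
\]
The function $\tau$ is strictly increasing where $R>0$, and is constant afterwards. Hence $H^\circ\{\tau(u)\}=N(u)$ where $R(u)>0$. Substituting $x=\tau(u)$ and using $(1-N)\,d\tau=R\,du$ gives the first equality in \eqref{eq:K}. The second follows from $\phi_t(q)=(1-t)\int_0^{q\wedge t}(1-s)^{-2}ds$. Finally, $2\int_0^1\phi_t(q)\,dt=q$ and $G(P)=\int RN\,du$. \hfill$\square$

\begin{lem}
\label{lem:cont}
Let $\bar Q_P$ be the centered quantile function of $e$. Then $Q_P\prec\bar Q_P$. The maps $P\mapsto Q_P\in L^2$ and $P\mapsto P^\circ\in\mathcal P$ are continuous.
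\end{lem}

\noindent{\sc Proof:}
Let $H=1-R$. Since $N\le H$ and $\phi_t$ is nondecreasing, \eqref{eq:K} gives $Q_P\prec\bar Q_P$.

Let $P_m\to P$. The integrands $R_m\phi_t(N_m)$ converge almost everywhere, and are bounded by $H_m\wedge(1-H_m)\le C/(1+u^2)$. Hence the concave functions $K_{P_m}$ converge pointwise to $K_P$. Their derivatives then converge, so $Q_{P_m}\to Q_P$ almost everywhere. The functions $\bar Q_{P_m}^2$ are uniformly integrable, and
\[
\int(Q_{P_m}^2-A)_+\le\int(\bar Q_{P_m}^2-A)_+\quad\text{for every }A .
\]
The convergence therefore holds in $L^2$. The last claim follows because $P^\circ$ is the law of $(Q_P(U),\one\{U\le d\})$ for a uniform $U$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:convex}}

Continuity follows from Lemma \ref{lem:cont}. Efron's convention holds because \eqref{eq:K} involves $N$ only where $R>0$. Without censoring, $e^\circ=e-\E e$.

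Fix $n$ and the censoring indicators. For a residual vector $e\in\mathbb{R}^n$, write $K_e$ and $Q_e$ for the empirical quantities. We first show that $K_e(t)$ is convex in $e$. For $x,y\ge0$ with $x+y\le1$, let
\[
g(x,y)=(1-x-y)\phi_t(x)=\min\Bigl\{(1-t)\Bigl(x-\frac{xy}{1-x}\Bigr),\ t(1-x-y)\Bigr\}.
\]
For $A\subset\{1,\dots,n\}$, let $x_A$ and $y_A$ be the numbers of uncensored and censored members of $A$, divided by $n$. Put $\Gamma(A)=g(x_A,y_A)$.

Adding a censored subject to $A$ changes $\Gamma$ by $-\phi_t(x_A)/n$, which does not increase as $A$ grows. Adding an uncensored subject changes it by $g(x_A+1/n,y_A)-g(x_A,y_A)$. This is nonincreasing in $x_A$, because $g$ is a minimum of two functions concave in $x$. It is nonincreasing in $y_A$, because $\phi_t$ is nondecreasing. Hence $\Gamma$ is submodular, and so is $A\mapsto\Gamma(A^c)$. Both vanish on the empty set and the full set. By \eqref{eq:K},
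\[
K_e(t)=\int\Gamma(\{i:e_i>u\}^c)\,du .
\]
This is the Lov\'asz extension of a submodular function, and such an extension is convex (Lov\'asz, 1983).

Convexity of $K_e(t)$ for every $t$ says that
\[
Q_{se+(1-s)e'}\prec sQ_e+(1-s)Q_{e'},\qquad0\le s\le1 .
\]
Since $D$ is monotone for $\prec$ and convex, $e\mapsto D(Q_e)$ is convex.

It remains to verify \eqref{eq:RSS}. For an empirical law, $T_P(q)=T_k/n$ on $((k-1)/n,k/n)$. The imputed sample, regarded as uncensored, has the same function $K$ as the original sample. By \eqref{eq:K}, it has the same $T_k$. For an uncensored sample, $T_k/\{(n-k)(n-k+1)\}^{1/2}$, $k<n$, are the orthonormal Helmert contrasts of the order statistics. Their squares add up to the centered sum of squares. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:FC}}

We begin with a formula that will be used again in the proof of Theorem \ref{thm:normal}. Suppose that $F$ is continuous and that $\beta$ is the true parameter. Almost surely, no uncensored residual is tied with another residual. By \eqref{eq:K}, $K_{\widehat P_\beta}(t)$ is then differentiable at $\beta$, with gradient
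\begin{equation}
\label{eq:U1}
U_n(t,\beta)=(1-t)\int_0^t\frac{\eta_{\lceil nq\rceil}}{(1-q)^2}\,dq,\qquad
\eta_k=\frac1n\sum_{j:\,e_j>e_{[k]}}(X_{[k]}-X_j).
\end{equation}
Here $X_{[k]}$ is the covariate of the $k$th failure, and $\eta_k=0$ if there are fewer than $k$ failures.

Let $\widehat N$ and $\widehat\Theta_j$ be the empirical versions of $N$ and $\Theta_j$ at $\beta$. Given the covariates and censoring times, the $M_i$ are orthogonal martingales with variation $\one\{e_i\ge u\}\,d\Lambda(u)$ (Andersen et al., 1993). The vectors $X_i\widehat\Theta_0(u)-\widehat\Theta_1(u)$ sum to zero over the risk set. Therefore
\begin{equation}
\label{eq:U2}
U_n(t,\beta)=\frac1n\sum_{i=1}^n\int\widehat\omega_t\,(X_i\widehat\Theta_0-\widehat\Theta_1)\,dM_i ,
\end{equation}
where
\[
\widehat\omega_t(u)=n\bigl[\phi_t\{\widehat N(u-)+1/n\}-\phi_t\{\widehat N(u-)\}\bigr]
\]
is predictable and lies in $[0,(1-t)^{-1}]$. It follows that
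\begin{equation}
\label{eq:Uvar}
\E\|U_n(t,\beta)\|^2\le\frac{4\,\E\|X\|^2}{n(1-t)^2}.
\end{equation}
Also, the $\eta_k$ are the increments of the martingale $\sum_i\int(X_i\widehat\Theta_0-\widehat\Theta_1)\,dM_i$ between successive failure times. By optional sampling, they are martingale differences.

\medskip\noindent\underline{Proof of (a).}
Write $K_0$ and $K_Z$ for the functions $K$ corresponding to $Q_0$ and $Q_Z$. First let $F$ be continuous. Apply the preceding formulas with scalar covariate $-Z$ and true parameter $0$. By convexity,
\[
K_{\widehat P_1}(t)\ge K_{\widehat P_0}(t)+U_n(t,0).
\]
Letting $n\to\infty$, Lemma \ref{lem:cont} and \eqref{eq:Uvar} give $K_Z(t)\ge K_0(t)$.

For general $F$, replace $\epsilon$ by $\epsilon-sU$, where $U$ is an independent uniform variable. As $s\downarrow0$, the residual changes by at most $s$, and the censoring indicator converges to $\Delta$. Lemma \ref{lem:cont} again gives the inequality. Taking $Z=X^T(\beta_0-\beta)$ proves Fisher consistency.

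\medskip\noindent\underline{Proof of (b).}
Take two independent subjects. Put $e_i=\epsilon_i\wedge c_i$, $c_*=c_1\wedge c_2$ and $\delta=Z_1-Z_2$, and let
\[
\ell(z)=\Delta_1(e_2-e_1-z)_++\Delta_2(e_1-e_2+z)_+ .
\]
A subgradient of $\ell$ at zero is
\[
\xi=\one\{\epsilon_2<\epsilon_1,\ \epsilon_2\le c_*\}-\one\{\epsilon_1<\epsilon_2,\ \epsilon_1\le c_*\}.
\]
By exchangeability of $\epsilon_1$ and $\epsilon_2$, we have $\E(\xi\delta)=0$. On the event $B=\{\epsilon_1\vee\epsilon_2\le c_*\}$, we have $\ell(z)=|\epsilon_1-\epsilon_2+z|$. Restrict the nonnegative variable $\ell(\delta)-\ell(0)-\xi\delta$ to $B$, and symmetrize in $(\epsilon_1,\epsilon_2)$. With \eqref{eq:G}, this gives
\[
4\int_0^1(K_Z-K_0)\,dt=\E\{\ell(\delta)-\ell(0)\}\ge\E\bigl[(|\delta|-|\epsilon_1-\epsilon_2|)_+\one_B\bigr].
\]
By assumption, the event $\{\delta\ne0,\ F(c_*)>0\}$ has positive probability. On this event, some subinterval of $(-\infty,c_*]$ of length $|\delta|/2$ has positive $F$-measure. The right-hand side is therefore positive.

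\medskip\noindent\underline{Proof of (c).}
Almost surely, $\widehat P_\beta\to P_\beta$ for every $\beta$. The convex functions $D^\circ(\widehat P_\beta)$ thus converge pointwise, and hence uniformly on compact sets. By (a) and (b), the limit has the unique minimizer $\beta_0$. On any fixed sphere about $\beta_0$, the empirical criterion eventually exceeds its value at $\beta_0$. By convexity, minimizers then exist and all lie inside that sphere. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:unique}}

The idea is to move the censored mass by many small two-sample shifts, refitting the model after each one. No shift decreases $L$, and each changes the imputed law only to second order. In the limit, the same construction can be run in the opposite direction.

Fix $J\ge2$ and positive numbers $\pi_1,\dots,\pi_J$ with sum less than one, and let $\pi_*=\min_j\pi_j$. Let $\mathcal A(\pi)$ consist of the laws with the following two properties.
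\begin{itemize}
\item The censored part is $\sum_j\pi_j\delta_{c_j}$ for some real $c_1,\dots,c_J$, not necessarily distinct.
\item The uncensored part has a bounded density $g$ with compact support in $(-\infty,\bar c\,]$, where $\bar c=\max_jc_j$.
\end{itemize}
For such a law, $R\ge\pi_*$ on $(-\infty,\bar c)$. Hence $g\le AR$ almost everywhere for some constant $A>0$.

\medskip\noindent\underline{Step 1: each $P\in\mathcal A(\pi)$ comes from a model.}
This is a case of the construction of Tsiatis (1975). Let $\epsilon$ have hazard $g/R$ below $\bar c$ and hazard $A$ above it. Its density $f$ and survivor function $S$ satisfy $f\le AS$.

Between the points $c_j$, both $\log R$ and $\log S$ have derivative $-g/R$, so $R/S$ is constant. This ratio starts at $1$, drops by $\pi_j/S(c_j)$ for each $j$ at $c_j$, and ends at $0$. We can therefore choose a label $\kappa$, independent of $\epsilon$, with
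\[
\Pr(\kappa=j)=\pi_j/S(c_j),\qquad \Pr(c_\kappa>u)=R(u)/S(u).
\]
The pair $(e,\Delta)=(\epsilon\wedge c_\kappa,\one\{\epsilon\le c_\kappa\})$ has censored masses $\pi_j$ and uncensored density $fR/S=g$. Its law is $P$.

\medskip\noindent\underline{Step 2: one shift.}
Fix $j$ and $h\in\mathbb{R}$. Put $X=\one\{\kappa=j\}$, and let $P^h$ be the law of $(e+hX,\Delta)$. This is the residual law at $\beta=-h$ in a two-sample model with $\beta_0=0$. By hypothesis and Theorem \ref{thm:FC}(a),
\begin{equation}
\label{eq:step1}
L(P^h)\ge L(P),\qquad K_{P^h}\ge K_P .
\end{equation}
The shift moves the $j$th censored atom to $c_j+h$ and leaves the others in place. Given any value of $\kappa$, the shifted uncensored density is at most $A$ times the shifted at-risk probability. Summing over $\kappa$ shows that $P^h\in\mathcal A(\pi)$, with the \emph{same} constant $A$.

We next bound the change in $G$. For real $x$ and $z$,
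\[
(x+z)_+\le x_++z\one\{x>0\}+|z|\one\{|x|\le|z|\}.
\]
Apply this with $x=e_2-e_1$ and $z=h(X_2-X_1)$, multiply by $\Delta_1$, and use $g\le A$. We obtain $G(P^h)\le G(P)+\zeta h+2Ah^2$, where $\zeta$ does not depend on $h$. By \eqref{eq:G} and \eqref{eq:step1}, $G(P^h)\ge G(P)$ for both signs of $h$. Thus $\zeta=0$, and
\begin{equation}
\label{eq:step2}
G(P^h)\le G(P)+2Ah^2 .
\end{equation}

\medskip\noindent\underline{Step 3: many shifts.}
Let $P,P'\in\mathcal A(\pi)$ satisfy $K_P=K_{P'}$, and let their censored atoms be at $c_j$ and $c_j'$. Starting from $P$, move each atom from $c_j$ to $c_j'$ in $m$ equal shifts, applying Step 1 afresh before every shift. Call the result $P_m$. By \eqref{eq:step1} and \eqref{eq:step2},
\[
L(P_m)\ge L(P),\qquad K_{P_m}\ge K_P,\qquad
G(P_m)\le G(P)+\frac{2A}{m}\sum_j(c_j'-c_j)^2 .
\]
The support of $P_m$ lies within distance $\sum_j|c_j'-c_j|$ of the support of $P$. A subsequence therefore converges in $\mathcal P$ to some $P^\dagger$. By continuity, $L(P^\dagger)\ge L(P)$, $K_{P^\dagger}\ge K_P$ and $G(P^\dagger)\le G(P)$. In view of \eqref{eq:G}, this forces $K_{P^\dagger}=K_P=K_{P'}$.

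\medskip\noindent\underline{Step 4: $P^\dagger=P'$.}
These two laws have the same censored part, and their uncensored parts have compact support in $(-\infty,\bar c\,']$. Let $v$ and $\tilde v$ be their functions $N^{-1}$ on $(0,d)$. For the first law,
\[
T_{P^\dagger}(q)=\sum_j\pi_j\{c_j'-v(q)\}_++\int_q^d\{v(s)-v(q)\}\,ds ,
\]
and $T_{P'}$ has the same form with $\tilde v$. By \eqref{eq:K}, the two functions agree almost everywhere.

Suppose that $\sigma=\operatorname{ess\,sup}(v-\tilde v)>0$. For $0<\varepsilon<\sigma$, choose a point $q$ of agreement with $v(q)-\tilde v(q)>\sigma-\varepsilon$. The function $y\mapsto\sum_j\pi_j(c_j'-y)_+$ has slope at most $-\pi_*$ below $\bar c\,'$. Subtracting the two expressions gives
\[
0\le-\pi_*(\sigma-\varepsilon)+\varepsilon ,
\]
which is false for small $\varepsilon$. Hence $v\le\tilde v$ almost everywhere. By symmetry $v=\tilde v$, and so $P^\dagger=P'$.

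\medskip\noindent\underline{Step 5: conclusion.}
Steps 3 and 4 give $L(P')\ge L(P)$. Exchanging the two laws gives $L(P')=L(P)$.

For $P\in\mathcal A(\pi)$, the derivative of $\tau$ lies in $[\pi_*,1]$ below $\bar c$ and vanishes above it. Thus $P^\circ\in\mathcal A(\pi)$, with all its censored atoms at the upper endpoint. Also $K_{P^\circ}=K_P$, since \eqref{eq:K} ignores the indicators at that endpoint. Hence $L(P)=L(P^\circ)$.

Finally, the union of the classes $\mathcal A(\pi)$ is dense in $\mathcal P$. Given any law, truncate it, discretize its censored part and smooth its uncensored part. Then mix in a small uniform uncensored component and two small censored atoms above the whole support. The continuity of $L$ and Lemma \ref{lem:cont} extend the identity to all of $\mathcal P$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:normal}}

The argument combines contiguity with monotonicity, as in Jure\v{c}kov\'a (1969). Let $\mathsf P_\beta$ be the law of $(Y,\Delta,X)$ when the parameter is $\beta$, with $F$ and the law of $(X,C^*)$ held fixed. By (C1) and (C2), the uncensored model is differentiable in quadratic mean. This property passes to the observed data, with the score replaced by its conditional expectation (van der Vaart, 1998, Sec.~25.5). The score at $\beta_0$ is therefore
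\[
\dot\ell=-X\bigl[\Delta w_0\{e(\beta_0)\}-\lambda\{e(\beta_0)\}\bigr]=-X\int w_0\,dM .
\]
Hardy's inequality gives $\int\lambda^2dF<\infty$, and hence $\int w_0^2\,dN<\infty$.

Fix $h\in\mathbb{R}^p$ and put $\beta_n=\beta_0+h/\sqrt n$. The laws $\mathsf P^n_{\beta_n}$ and $\mathsf P^n_{\beta_0}$ are mutually contiguous. Define
\[
B_{n,h}(t)=\sqrt n\,U_n(t,\beta_n),\qquad
w_t=\frac{(1-t)\,\Theta_0\,\one\{N<t\}}{(1-N)^2},\qquad
\Xi_t=\int w_t\,w_0\,\mathcal H\,dN .
\]
Then $w=\int w_t\,da(t)$. Since $\Theta_0\le1-N$, we also have $\int w_t^2\,dN\le t(1-t)$.

\medskip\noindent\underline{Step 1: tightness.}
Choose $1/r<\gamma<\gamma'<1/2$. Let $\mathbb B$ be the space of continuous functions $B:(0,1)\to\mathbb{R}^p$ for which $\|B(t)\|/\{t(1-t)\}^\gamma$ tends to zero at both ends, normed by the supremum of this ratio. We claim that $B_{n,h}$ is tight in $\mathbb B$.

Work under $\mathsf P_{\beta_n}$. Put $x=t/(1-t)$ and $V_n(x)=B_{n,h}(t)/(1-t)$. In \eqref{eq:U1}, at most $n-k$ subjects contribute to $\eta_k$, so $\|\eta_{\lceil nq\rceil}\|\le C(1-q)$. The increment of $V_n$ over an interval $(t,t')$ is thus a sum of martingale differences, the $k$th bounded by
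\[
C\sqrt n\int_{(t,t')\cap((k-1)/n,\,k/n)}(1-q)^{-1}dq .
\]
By the Cauchy--Schwarz inequality, the squares of these bounds sum to at most $C^2(x'-x)$. Azuma's inequality gives
\begin{equation}
\label{eq:mom}
\E\|V_n(x')-V_n(x)\|^4\le C'(x'-x)^2 .
\end{equation}
By Kolmogorov's criterion, $V_n$ is tight on compact intervals. After rescaling, the same criterion gives $\E\sup_{x\le2^j}\|V_n(x)\|\le C''2^{j/2}$ for all integers $j$. Summing over dyadic intervals,
\[
\sup_{x>0}\frac{\|V_n(x)\|}{\max(x^{\gamma'},x^{1-\gamma'})}=O_P(1).
\]
Since $(1-t)\max(x^{\gamma'},x^{1-\gamma'})\le\{t(1-t)\}^{\gamma'}$, the claim follows. By contiguity, it also holds under $\mathsf P_{\beta_0}$.

\medskip\noindent\underline{Step 2: linearity for fixed $t$.}
Put $g_t(u,X)=w_t(u)\{X-\bar x(u)\}$, taken to be zero where $\Theta_0(u)=0$, and let
\[
\psi_{t,\beta}=\Delta\,g_t\{e(\beta),X\}-\int_{-\infty}^{e(\beta)}g_t(u,X)\,d\Lambda(u).
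\]
This has mean zero under $\mathsf P_\beta$. It is bounded uniformly in $\beta$, because $\|g_t\|\le C_t\Theta_0$ and $\Theta_0\,d\Lambda=dN$. Also, $g_t$ has only countably many discontinuities in $u$. Hence $\psi_{t,\beta_n}\to\psi_{t,\beta_0}$ almost surely under $\mathsf P_{\beta_0}$.

Under $\mathsf P_{\beta_n}$, the residual at $\beta_n$ is $\epsilon\wedge(c-X^Th/\sqrt n)$. Thus $\widehat N(u-)\to N(u)$ and $\widehat\Theta_j(u)\to\Theta_j(u)$ in probability, except possibly at the atoms of $c$. The set $\{N=t,\ \Theta_0>0\}$ is $F$-null. The bounded integrand in \eqref{eq:U2} therefore converges in probability to $g_t(u,X_i)$ for $F$-almost every $u$. By the martingale isometry and dominated convergence,
\begin{equation}
\label{eq:iid}
\E_{\beta_n}\Bigl\|B_{n,h}(t)-n^{-1/2}\sum_i\psi_{t,\beta_n,i}\Bigr\|^2\to0 .
\end{equation}
By contiguity, the difference inside the norm is also $o_P(1)$ under $\mathsf P_{\beta_0}$.

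Under $\mathsf P_{\beta_0}$, the variance of $n^{-1/2}\sum_i(\psi_{t,\beta_n,i}-\psi_{t,\beta_0,i})$ tends to zero. Differentiability in quadratic mean implies differentiability of the densities in $L^1$, so its mean is
\[
-\sqrt n\int\psi_{t,\beta_n}\,d(\mathsf P_{\beta_n}-\mathsf P_{\beta_0})\ \longrightarrow\ -\E(\psi_{t,\beta_0}\dot\ell^{\,T})h=\Xi_th .
\]
Hence $B_{n,h}(t)-B_{n,0}(t)\to\Xi_th$ in probability. By Step 1, this convergence holds in $\mathbb B$.

\medskip\noindent\underline{Step 3: integration over $t$.}
For any nondecreasing $\tilde a$, integration by parts and H\"older's inequality give
\begin{equation}
\label{eq:holder}
\int\{t(1-t)\}^\gamma\,d\tilde a(t)\le C\|\tilde a\|_r ,
\end{equation}
because $\gamma>1/r$. In particular $\int w^2dN<\infty$, and $\Xi=\int\Xi_t\,da(t)$ by Fubini's theorem.

Let $\widehat a_h$ be the function $a_Q$ at $Q=Q_{\widehat P_{\beta_n}}$. By Lemma \ref{lem:cont} and (C1), almost surely these quantile functions converge to $Q_0$ in $L^2$ and are bounded in $L^r$. By (C3), $\widehat a_h\to a$ in measure and $\|\widehat a_h\|_r$ is bounded. The functionals $B\mapsto\int B\,d\widehat a_h$ are uniformly bounded on $\mathbb B$ by \eqref{eq:holder}. By Helly's theorem, they converge to $\int B\,da$ for compactly supported $B$. They therefore converge uniformly on compact subsets of $\mathbb B$. Steps 1 and 2 now give
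\begin{equation}
\label{eq:lin}
\Psi_n(h):=\int B_{n,h}\,d\widehat a_h=W_n+\Xi h+o_P(1),\qquad W_n=\int B_{n,0}\,da .
\end{equation}
By \eqref{eq:mom} and the bound on $\int w_t^2dN$, the left side of \eqref{eq:iid} with $h=0$ is at most $Ct(1-t)$. Integrating its square root against $da$, dominated convergence yields
\[
W_n=n^{-1/2}\sum_i\int w\,(X_i-\bar x)\,dM_i+o_P(1).
\]
Thus $W_n$ is asymptotically normal with covariance $\Sigma$.

\medskip\noindent\underline{Step 4: the minimizer.}
Let $Z_n(h)=n\{D^\circ(\widehat P_{\beta_0+h/\sqrt n})-D^\circ(\widehat P_{\beta_0})\}$. Condition (C3), formula \eqref{eq:parts} and the convexity of $K_{\widehat P_\beta}(t)$ in $\beta$ show that $\Psi_n(h)$ is a subgradient of $Z_n$ at $h$. For every positive integer $m$, therefore,
\[
\frac1m\sum_{l=0}^{m-1}h^T\Psi_n(lh/m)\le Z_n(h)\le\frac1m\sum_{l=1}^{m}h^T\Psi_n(lh/m).
\]
Apply \eqref{eq:lin}, letting first $n\to\infty$ and then $m\to\infty$. For each $h$ we obtain
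\[
Z_n(h)=h^TW_n+\tfrac12h^T\Xi h+o_P(1).
\]
For convex $Z_n$, with $W_n=O_P(1)$ and $\Xi$ positive definite, such an expansion implies that the minimizer is $-\Xi^{-1}W_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary).

\medskip\noindent\underline{Step 5: positivity of $\Xi$.}
Convexity gives $h^T\{B_{n,h}(t)-B_{n,0}(t)\}\ge0$. Hence every $\Xi_t$ is nonnegative definite, and so is $\Xi$.

Suppose that $a$ is strictly increasing on $(0,d)$ and that $h^T\Xi h=0$ for some $h\ne0$. By continuity in $t$, we have $h^T\Xi_th=0$ for all $t<d$. It follows that $w_0\,h^T\mathcal Hh=0$ almost everywhere with respect to $dN$. Now
\[
\Theta_0(u)\,h^T\mathcal H(u)h=S(u)\min_\alpha\E\bigl[(h^TX-\alpha)^2\one\{c\ge u\}\bigr].
\]
The minimum is nonincreasing in $u$. By (C1), $h^TX$ is not constant on the event $\{F(c)>0\}$. The minimum is therefore positive at some $u_1$ with $0<F(u_1)<1$. Consequently $\lambda'=0$ almost everywhere on $(-\infty,u_1]$. This makes $\lambda$ constant there, contradicting $0<\Lambda(u_1)<\infty$.

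For least squares, $a=2Q_0$. Since $N$ is continuous, $e^\circ$ has no atom on the event $\Delta=1$. Thus $Q_0$ is strictly increasing on $(0,d)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:bound}}

\underline{Proof of (a).}
By Corollary \ref{cor:main}, each criterion under consideration is of the form $D^\circ$. By Theorem \ref{thm:normal}, its asymptotic variance is
\[
\frac{\Sigma}{\Xi^2}=\frac{\|b\circ N\|_\nu^2}{\langle b\circ N,b_0\rangle_\nu^2},
\]
where $b\circ N$ lies in the cone. The defining property of the projection gives
\[
0<\langle b\circ N,b_0\rangle_\nu\le\langle b\circ N,\Pi b_0\rangle_\nu\le\|b\circ N\|_\nu\,\|\Pi b_0\|_\nu .
\]
This proves the lower bound. Applied to Wilcoxon scores, it also shows that $\Pi b_0\ne0$.

For sharpness, use the continuity of $N$ to write $\Pi b_0=b_*\circ N$ almost everywhere. Here $b_*$ is nonnegative, nonincreasing, right-continuous and zero on $[d,1)$. Put
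\[
b_m(q)=\{b_*(q)\wedge m\}\,\one\{q<1-1/m\},\qquad da_m(t)=-\frac{db_m(t)}{1-t}.
\]
Then $a_m$ is a bounded nondecreasing score that generates $b_m$ in \eqref{eq:weight}. By dominated convergence, $b_m\circ N\to\Pi b_0$ in $L^2(\nu)$. Since $\langle\Pi b_0,b_0\rangle_\nu=\|\Pi b_0\|_\nu^2$, the corresponding variances converge to the bound. Finally, $\|\Pi b_0\|_\nu=\|b_0\|_\nu$ exactly when $b_0$ lies in the cone.

\medskip\noindent\underline{Proof of (b).}
Let $\bar u\le\infty$ be the upper endpoint of the support of $c$. Below $\bar u$, the measure $\nu$ has a positive density, and
\[
b_0(u)=\frac{\{1-N(u)\}^2}{\Pr(c\ge u)}\cdot\frac{w_0(u)}{S(u)} .
\]
Since $c$ is finite and $S>0$ everywhere, $1-N\ge1-d>0$.

In standard form, $w_0=S$ for the logistic law and $w_0=1$ for the extreme value law. For the normal law, $w_0(u)=\lambda(u)-u$, which is positive and asymptotic to $1/u$ as $u\to\infty$. In each case, $w_0/S$ is bounded away from zero as $u\uparrow\bar u$. The continuity of the law of $c$ gives $\Pr(c\ge u)\to0$, so $b_0(u)\to\infty$. Hence $b_0$ does not agree $\nu$-almost everywhere with a nonincreasing function, and (a) applies. \hfill$\square$

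\end{document}
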